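# Exact sample size thresholds for variable selection in high-dimensional function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the constant, how many subjects are needed to find the $I_0$ significant predictors among $I$ candidates in a function-on-scalar linear model with independent Gaussian predictors and Gaussian process coefficients. Subjects may contribute complete curves or be seen at their own visit times, and the covariance operators of the effects and the errors need not commute. The threshold is given by one expected log-determinant. For complete curves whose effects have $\alpha>1/2$ more derivatives than the errors, it is of order
$$I_0^{1-1/(4\alpha)}\sqrt{\log I}+I_0^{1-1/(2\alpha)}\log I.$$
This is polynomially below $I_0\log I$, and it is below $I_0$ itself unless $I$ is exponentially large in a power of $I_0$. When the threshold is $o(I_0)$, one pass over the predictors attains it. For larger $I$ we find a second exact threshold, below which statistics that examine few predictors at a time fail. The ratio of the two thresholds tends to $2\alpha$.

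## 1 Introduction

Many genetic studies record a curve for each subject and regress it on a very large number of markers. The hope is that a curve is worth more than a single number, so that the relevant markers can be found with fewer subjects. This paper asks exactly how many fewer.

The theory of function-on-scalar regression does not yet reflect this hope. The lasso of Barber et al. (2017) has the scalar rate $I_0\log I/N$, where $N$ is the number of subjects. Fan and Reimherr (2017) added adaptive weights. Parodi and Reimherr (2018) introduced FLAME, which brings in the functional structure through a kernel, and Mirshani and Reimherr (2021) separated its smoothing from its selection. For bounded effects, the oracle properties in the last two papers require $N\gg I_0^2\log I$. No large gain over scalar regression is possible in the worst case, because all coefficient curves might be multiples of one curve. Parodi and Reimherr, however, simulate coefficients as independent draws from rough or smooth Gaussian processes. We find the limit of variable selection in that model.

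The closest results concern vector responses. Obozinski et al. (2011) and Blanchard and Davies (2012) showed that diverse coefficient vectors help particular algorithms. Jin and Rao (2013) found the exact threshold when $I_0$ and the number of responses are fixed. For identically distributed Gaussian responses, Tang and Nehorai (2010) gave necessary and sufficient scalings, and Khanna and Murthy (2017) and Fengler et al. (2021) gave sufficient conditions that allow $N<I_0$. Ramesh et al. (2019) found the right order when each response has its own design. For a scalar response, see Reeves et al. (2019). To our knowledge, no sharp threshold is known for curves.

We make three contributions. First, we give one formula for the threshold, valid whether $N/I_0$ tends to zero, a constant, or infinity, and for subjects observed in different ways. When $N$ is comparable to $I_0$, the cost of not knowing the coefficient curves enters at first order, and we handle it with a rule in which the members of a candidate set certify one another. Second, we show that FLAME's entry statistic, once centered and given an unusual kernel, is exactly optimal when $N\ll I_0$. With any fixed kernel that statistic needs $N\gtrsim I_0\log I$. Third, we prove a sharp lower bound for a broad class of statistics, which suggests that the remaining gap is computational.

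Section 2 gives the model, Section 3 the procedures, and Section 4 the main theorems. Section 5 works out their consequences. All proofs are in the supplemental material.

## 2 Background and Methodology

Write $s=I_0$ and $\nu=N/s$. All quantities may depend on $N$, and limits are taken as $N\to\infty$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. We put $\psi(x)=x-\log(1+x)$.

**Assumption 1** *Let $\mathbb H,\mathbb H_1,\dots,\mathbb H_N$ be real separable Hilbert spaces and $O_n:\mathbb H\to\mathbb H_n$ bounded linear maps. We observe $\mathbf X\in\mathbb R^{N\times I}$ and*
$$Y_n=\sum_{i\in\mathcal S}X_{n,i}\,O_n\beta_i+\varepsilon_n,\qquad n=1,\dots,N.$$
*The set $\mathcal S$ is uniform among the subsets of $\{1,\dots,I\}$ of size $s$, and the $X_{n,i}$ are standard normal. The $\beta_i$ are centered Gaussian with covariance $\Omega$, and $\varepsilon_n$ is centered Gaussian with injective covariance $C_n$. All of these are independent. Each $B_n=C_n^{-1/2}O_n\Omega^{1/2}$ is well defined and Hilbert–Schmidt.*

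Except in Section 5.3, a selector may use $s$, $\Omega$, $O_n$ and $C_n$. Define
$$H_n=sB_n^*B_n(\mathrm{Id}+sB_n^*B_n)^{-1},\qquad \bar H=\frac1N\sum_nH_n,\qquad d=\operatorname{tr}\bar H,$$
and let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $\bar H$. The eigenvalues of $H_n$ are the heritabilities of the canonical components of $Y_n$ (Ott and Rabinowitz, 1999), so $d$ counts the heritable components per subject.

Let $W=s^{-1}\mathbf X_{\mathcal S}\mathbf X_{\mathcal S}^\top$, an $N\times N$ Wishart matrix. Our results compare the three numbers
$$\mathcal J=-\frac1{2s}\,\mathrm E\log\det\Big[\mathrm{Id}+\big((W-\mathrm{Id})_{nn'}H_n^{1/2}H_{n'}^{1/2}\big)_{n,n'\le N}\Big],$$
$$\mathcal J_0=\frac12\sum_j\psi(\nu h_j),\qquad \Lambda=\big(\sqrt{\log I}+\sqrt{\log s}\big)^2 .$$
When all $H_n$ are equal,
$$\mathcal J=-\frac1{2s}\sum_j\mathrm E\log\det\{(1-h_j)\mathrm{Id}+h_jW\}.\tag{1}$$

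**Example 1 (Complete Curves)** *Let $O_n=\mathrm{Id}$ and $C_n=C$, with $\Omega$ and $C$ fixed. Suppose that $B_n^*B_n$ has eigenvalues $\mu_j\asymp j^{-2\alpha}$ with $\alpha>1/2$. Then $h_j=s\mu_j/(1+s\mu_j)$ and $d\asymp s^{1/(2\alpha)}$. For Matérn effects and errors on $[0,1]$, $\alpha$ is the difference of their smoothness parameters. The rough and smooth simulations of Parodi and Reimherr have $\alpha=1$ and $\alpha=2$.*

**Example 2 (Individual Visit Times)** *Let the errors and effects be stationary on the circle, with Fourier variances $c_j\asymp(1+|j|)^{-2\gamma}$ and $\theta_j\asymp(1+|j|)^{-2\gamma-2\alpha}$ respectively, where $\gamma,\alpha>1/2$. Each subject is seen at $m\gg\log s$ times, with gaps $\gtrsim1/m$. The times may differ arbitrarily between subjects. Here $\mathbb H$ is a Sobolev space, $\mathbb H_n=\mathbb R^m$, and $d\asymp\min\{m,s^{1/(2\alpha)}\}$.*

## 3 Implementation and computational details

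We first standardize the data. Put
$$y_n=(\mathrm{Id}+sB_nB_n^*)^{-1/2}C_n^{-1/2}Y_n,\qquad \Phi_n=\sqrt s\,(\mathrm{Id}+sB_nB_n^*)^{-1/2}B_n,$$
so that $\Phi_n^*\Phi_n=H_n$. For $x\in\mathbb R^N$ let $\Phi_xh=(x_n\Phi_nh)_{n\le N}$. With $X_i$ the $i$th column of $\mathbf X$, define
$$D_i=s^{-1}\Phi_{X_i}\Phi_{X_i}^*,\qquad \bar D=\mathrm ED_i=s^{-1}\bigoplus_n\Phi_n\Phi_n^*,\qquad \Sigma_A=\mathrm{Id}+\sum_{i\in A}(D_i-\bar D).$$
Given $\mathbf X$ and $\mathcal S$, the vector $y=(y_n)$ is centered Gaussian with covariance $\Sigma=\Sigma_{\mathcal S}$. In infinite dimensions $y$ is read as a sequence of coordinates. Every $\Sigma_A$ is a trace class perturbation of the identity, so we use Fredholm determinants and densities with respect to white noise.

Let $\delta=(d/s+(\log s)/d)^{1/10}$. Let $\Pi$ project onto the eigenvectors of $\bar H$ with $h_j\ge\delta$. Its rank is at most $d/\delta$.

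**The one-pass rule.** With $M=\Pi(\mathrm{Id}+\nu\bar H)^{-1}$, select the $s$ predictors with the largest values of
$$T_i=\frac1{2s}\Big\|M^{1/2}\sum_nX_{n,i}\Phi_n^*y_n\Big\|^2-\frac1{2s}\sum_nX_{n,i}^2\operatorname{tr}(MH_n).$$
After the curves have been transformed, this takes $O(NId/\delta)$ operations.

**The certification rule.** For $|A|<s$ and $x\in\mathbb R^N$, put
$$a_A=\frac1s\sum_n\Phi_n^*(\Sigma_A^{-1})_{nn}\Phi_n,\qquad \tilde a_A=\Pi a_A\Pi+\nu\delta^2\Pi,\qquad z_A(x)=s^{-1/2}\Pi\Phi_x^*\Sigma_A^{-1}y.$$
Let $V_A$ be the covariance of $z_A(x)$ when $x$ is standard normal and the data are held fixed. The evidence for a column $x$, given $A$, is
$$e_A(x)=1\{V_A\preceq\tilde a_A\}\det(\mathrm{Id}+\tilde a_A)^{-1/2}\exp\big\{\tfrac12\langle z_A(x),(\mathrm{Id}+\tilde a_A)^{-1}z_A(x)\rangle\big\}.$$
The Gaussian integral of the exponential is $\det\{\mathrm{Id}-(\mathrm{Id}+\tilde a_A)^{-1}V_A\}^{-1/2}$, which is at most $\det(\mathrm{Id}+\tilde a_A)^{1/2}$ when $V_A\preceq\tilde a_A$. Hence, for all data and all $A$,
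$$\mathrm E_x\,e_A(x)\le1.\tag{2}$$

Let $\iota(A)=\frac12\operatorname{tr}\psi(a_A)$, and let $\bar\iota(k)$ be its expectation for a fixed set of size $k$. Fix an integer $L\ge3$ and $\eta>0$. Put $k_l=\lfloor\max(l,0)s/L\rfloor$ and $\tau_l=\bar\iota(k_{l-1})-\eta\nu d$. Give each predictor an independent uniform label $g(i)$ modulo $L$. Call a set $\mathcal S'$ of size $s$ *certified* if, for every $i\in\mathcal S'$ and $l=0,\dots,L-1$,
$$\log e_{A(i,l)}(X_i)\ge\tau_l,\qquad A(i,l)=\{j\in\mathcal S':g(i)-g(j)\in\{1,\dots,l\}\bmod L\}.$$
The rule returns a certified set if one exists. It requires an exhaustive search.

## 4 Theoretical Properties

**Assumption 2** *There are $c_0>0$ and a bounded nondecreasing function $\omega$ on $(0,1]$, with $\omega(0+)=0$, such that the following hold.*

1. ***Sparsity:*** *$s\to\infty$ and $I\ge s^{1+c_0}$.*
2. ***Effective Dimension:*** *$\log s\ll d\ll s$ and $\max_n\operatorname{tr}H_n\lesssim d$.*
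3. ***Spectral Tail:*** *$\sum_j\min(h_j,v)\le\omega(v)d$ for $0<v\le1$.*
4. ***Noise Level:*** *Either $\nu\to0$, or $\max_n\log\det(\mathrm{Id}+vsB_n^*B_n)\le\omega(v)d$ for $0<v\le1$.*

The second condition says that the response is truly functional. The third says that $d$ does not come mainly from components of negligible heritability, and the fourth that nearly noiseless components do not dominate. There is no upper limit on $I$. Example 1 satisfies conditions 2–4. Example 2 satisfies conditions 2 and 3, and it satisfies condition 4 if $\nu\to0$ or $m\gtrsim s^{1/(2\alpha)}$.

Our main theorem locates the threshold.

**Theorem 1** *Under Assumptions 1 and 2, let $p_N$ be the largest value of $P(\hat{\mathcal S}=\mathcal S)$ over all selectors.*

1. *If $\liminf\mathcal J/\Lambda>1$, then $p_N\to1$.*
2. *If $\limsup\mathcal J/\Lambda<1$, then $p_N\to0$.*

*Moreover $\mathcal J\asymp\mathcal J_0\asymp d\min(\nu,\nu^2)$, and $\mathcal J\sim\mathcal J_0$ when $\nu\to0$.*

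This also settles when an oracle property is possible. Above the threshold, refitting on $\hat{\mathcal S}$ reproduces any oracle estimator, with probability tending to one and therefore in every norm. Below it, no estimator has the correct support.

**Theorem 2** *Under Assumptions 1 and 2.1–2.3, if $\liminf\mathcal J_0/\Lambda>1$, then the one-pass rule returns $\mathcal S$ with probability tending to one.*

The one-pass rule is thus exactly optimal when $N\ll s$. To study the remaining range, let $P_0$ be the law under which $\mathbf X$ and $Y$ keep their marginal distributions but are independent. A statistic has *order $r$* if it is a sum of $P_0$-square-integrable functions, each depending on $Y$ and at most $r$ columns of $\mathbf X$. This is the notion of coordinate degree (Kunisky, 2024). It covers all polynomials of degree $r$ in $\mathbf X$ and all sums of scores over subsets of $r$ predictors, with unrestricted processing of the curves.

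**Theorem 3** *Suppose that Assumptions 1 and 2.1–2.3 hold, that $(O_n,C_n)$ is the same for all subjects, and that $\nu\gtrsim1$.*

1. *If $\limsup\mathcal J_0/\log I<1$, then every sequence of statistics $f$ of order $r=o(s/\log s)$ with finite variances satisfies*
$$|\mathrm E_Pf-\mathrm E_{P_0}f|=o(\mathrm{sd}_Pf+\mathrm{sd}_{P_0}f).$$
2. *If $\liminf\mathcal J_0/\log I>1$, then some statistic of order one satisfies*
$$\mathrm{sd}_Pf+\mathrm{sd}_{P_0}f=o(|\mathrm E_Pf-\mathrm E_{P_0}f|).$$

Below the one-pass threshold, such statistics cannot even separate the model from independence. This is evidence of computational hardness, not a proof of it for all algorithms. Other questions remain open: correlated predictors, $d=O(\log s)$, and the exact constant when $\Omega$ and $C_n$ are unknown.

## 5 Consequences

### 5.1 Complete curves and individual visit times

Call $N^\star$ a threshold if, for every $\epsilon>0$, selection is possible for $N\ge(1+\epsilon)N^\star$ and impossible for $N\le(1-\epsilon)N^\star$. Assumption 2.1 is in force in Sections 5.1 and 5.2.

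**Corollary 1** *In Example 1, the number of subjects needed is of order*
$$s^{1-1/(4\alpha)}\sqrt{\log I}+s^{1-1/(2\alpha)}\log I.$$
*If $\log I\ll d$, then $N^\star=2s(\sqrt{\log I}+\sqrt{\log s})/(\sum_jh_j^2)^{1/2}$, and the one-pass rule attains it. If $\log I\gg d$ and $j^{2\alpha}\mu_j$ converges, then $N^\star=s\log I/(\alpha d)$, while the threshold in Theorems 2 and 3 is $2s\log I/d$.*

Smoother effects therefore make selection harder, because they resemble one another more.

**Corollary 2** *In Example 2, let $\log I\ll d$ and $\epsilon>0$. The one-pass rule succeeds if $N\|\bar H\|_2\ge(2+\epsilon)s\sqrt\Lambda$, and every selector fails if $N\|\bar H\|_2\le(2-\epsilon)s\sqrt\Lambda$. The number of subjects needed is of order*
$$s\sqrt{\frac{\log I}{\min\{m,\,s^{1/(2\alpha)}\}}}.$$

Extra visits replace subjects until $m\asymp s^{1/(2\alpha)}$. This resembles the sparse-to-dense transition for estimation (Cai and Yuan, 2011), but here its location is set by $s$ rather than $N$.

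### 5.2 Comparison between kernels

With equal weights, the first predictor to enter FLAME maximizes $\|K^{1/2}\sum_nX_{n,i}Y_n\|$, where $K$ is the kernel. Suppose, in Example 1, that $\Omega$ and $C$ commute and have eigenvalues $\theta_j$ and $c_j$. Up to centering and scale, $T_i$ is the square of this entry statistic for the kernel with eigenvalues
$$\frac{\theta_j\,1\{h_j\ge\delta\}}{(s\theta_j+c_j)\{(s+N)\theta_j+c_j\}}.$$
For $j\ll d$ these are nearly proportional to $1/\theta_j$. On the leading components, the right kernel for screening is thus the inverse of the natural kernel for smoothing. The next result concerns the entry statistic, not the whole FLAME path.

**Proposition 1** *In Example 1, fix a bounded $K\succeq0$ with $K^{1/2}\Omega\ne0$. If $N=o(s\log I)$, then the $s$ largest entry statistics include only $o_P(s)$ significant predictors.*

### 5.3 Fixed coefficients and unknown covariances

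The order of the gain does not depend on random coefficients or known operators. The following is a standard power calculation for the multivariate association test of Ferreira and Purcell (2009).

**Proposition 2** *Consider complete curves with fixed $\beta_i$. Choose $J\le N/2$ linear functionals of $Y_n$ with nonsingular error covariance, and let $\rho_i^2$ be their squared multiple correlation with $X_{n,i}$. Regress each predictor on them and apply the $F$-test at level $I^{-2}$. There is an absolute constant $c$ such that, if*
$$N\min_{i\in\mathcal S}\rho_i^2\ge c\,(\log I+\sqrt{J\log I}),$$
*then the rejections equal $\mathcal S$ with probability $1-O(1/I)$.*

For the processes of Example 2, observed completely, take the lowest $J\asymp s^{1/(2\alpha)}$ Fourier coefficients and divide them by $\sqrt{\theta_j}$. The effects become standard normal vectors in $\mathbb R^J$. With probability tending to one, the covariance of the response given the effects has norm $O(s)$, and so $\min_i\rho_i^2\gtrsim J/s$. If $\alpha\ge3/4$, the condition $N\ge2J$ costs nothing in order, and this test attains the order in Corollary 1.

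# Supplemental Material

## A Standard inequalities and the examples

**Lemma 1** *For $t\ge1$, each statement holds with probability at least $1-2e^{-t}$.*

1. *For standard Gaussian $\zeta$ and symmetric trace class $Q$, $|\langle\zeta,Q\zeta\rangle-\operatorname{tr}Q|\le2\|Q\|_2\sqrt t+2\|Q\|t$ (Boucheron et al., 2013).*
2. *The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, are within $\sqrt k+\sqrt{2t}$ of $\sqrt n$ (Davidson and Szarek, 2001).*
3. *Independent centered Hilbert space elements with $\mathrm E\|\xi_n\|^k\le k!\sigma^k/2$ for all $k\ge2$ satisfy $\|\sum_{n\le N}\xi_n\|\lesssim\sigma(\sqrt{Nt}+t)$ (Pinelis and Sakhanenko, 1986).*
4. *If a Gaussian covariance has norm at most one and trace $d$, its sample version from $n\ge d+t$ observations has operator norm error $\lesssim\sqrt{(d+t)/n}$ (Koltchinskii and Lounici, 2017).*

We often combine part 1 with $\|Q\|_2^2\le\|Q\|\operatorname{tr}Q$ for $Q\succeq0$. The unit sphere of $\mathbb R^J$ has a net of size $9^J$ on which any quadratic form reaches, in absolute value, half its operator norm.

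**Example 1.** Comparison with integrals gives $d\asymp s^{1/(2\alpha)}$ and
$$\sum_j\min(h_j,v)\lesssim v^{1-1/(2\alpha)}d,\qquad \sum_j\log(1+vs\mu_j)\lesssim v^{1/(2\alpha)}d.$$

**Example 2.** Put $d_\infty=s^{1/(2\alpha)}$ and $\kappa=2\gamma+2\alpha-1$. Suppose first that $m\le d_\infty$. For a subject with visit times $t_k$, let $\hat u(j)=\sum_ku_ke^{2\pi\mathrm ijt_k}$. By Montgomery and Vaughan (1974), the sum of $|\hat u(j)|^2$ over any $J$ consecutive frequencies is $(J+O(m))\|u\|^2$. Using one window of length a large multiple of $m$, and then dyadic windows beyond $J\ge m$, we get
$$\sum_j\theta_j|\hat u(j)|^2\gtrsim m^{-\kappa}\|u\|^2,\qquad\sum_{|j|>J}\theta_j|\hat u(j)|^2\lesssim J^{-\kappa}\|u\|^2,\qquad\sum_{|j|>d_\infty}c_j|\hat u(j)|^2\lesssim s\,d_\infty^{-\kappa}\|u\|^2.$$
Since $c_j\lesssim s\theta_j$ for $|j|\le d_\infty$, it follows that $C_n\preceq O(s)\,O_n\Omega O_n^*$. So $H_n$ has $m$ nonzero eigenvalues, all bounded below, and $\operatorname{tr}H_n\asymp m$.

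Also, $H_n$ is dominated by the projection onto the range of $\Omega^{1/2}O_n^*$. A unit vector in that range has squared mass $O((m/J)^\kappa)$ beyond frequency $J$. Hence $\sum_j\min(h_j,v)\lesssim Jv+m(m/J)^\kappa$, and $J=m/\sqrt v$ gives condition 3.

Finally, $\mathrm{Id}-H_n$ is the conditional covariance of a white noise $g$ given the observed values of $\sqrt s\,\Omega^{1/2}g+\varepsilon$. Thus $H_n$ increases when visits are added, and it is dominated by its value for complete curves. If $m>d_\infty$, thinning the visits to about $d_\infty$ gives $\operatorname{tr}H_n\gtrsim d_\infty$. For $m\gtrsim d_\infty$, all the required upper bounds therefore follow from Example 1.

## B Proofs

By passing to subsequences, it suffices to treat $\nu\to0$ and $\nu\gtrsim1$. We write "whp" for "with probability tending to one". Assumption 2.3 puts half the trace of $\bar H$ on eigenvalues above a fixed constant, so
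$$\|\bar H\|_2^2\asymp d,\qquad\mathcal J_0\asymp d\min(\nu,\nu^2).$$
With the contraction $\boldsymbol\Phi=\bigoplus_n\Phi_n$, we have
$$\Sigma=\mathrm{Id}+\boldsymbol\Phi\{(W-\mathrm{Id})\otimes\mathrm{Id}\}\boldsymbol\Phi^*,\qquad 2s\mathcal J=-\mathrm E\log\det\Sigma=\mathrm E\operatorname{tr}\psi(\Sigma-\mathrm{Id}),\tag{3}$$
$$\mathrm E\|\Sigma-\mathrm{Id}\|_2^2=\frac1s\Big(N^2\|\bar H\|_2^2+\sum_n\|H_n\|_2^2\Big)\sim\frac{N^2}s\|\bar H\|_2^2.\tag{4}$$
The vector $\zeta=\Sigma^{-1/2}y$ is standard Gaussian and independent of $\mathbf X$.

**Lemma 2** *Let $\nu\to0$ and $\Delta^2=\frac12\nu^2\|\bar H\|_2^2$. Then $\mathcal J\sim\mathcal J_0\sim\Delta^2/2$. If also $\log I\lesssim\Delta^2$, then whp $\|\Sigma-\mathrm{Id}\|=o(1)$ and, uniformly in $i\le I$, the operators $b_i=s^{-1}\sum_nX_{n,i}^2H_n$ satisfy*
$$\|b_i\|\le2\nu,\qquad\operatorname{tr}b_i\lesssim\nu d,\qquad\|b_i-\nu\bar H\|_2=o(\Delta).$$
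*Since $D_i$ and $b_i$ have the same nonzero eigenvalues, $\|D_i\|_2^2\sim2\Delta^2$.*

**Proof** The claim for $\mathcal J_0$ follows from $\psi(x)\sim x^2/2$. Outside an event of probability $2e^{-\sqrt s}$, Lemma 1.2 gives $\|\Sigma-\mathrm{Id}\|\le\|W-\mathrm{Id}\|=o(1)$, and then $\operatorname{tr}\psi(\Sigma-\mathrm{Id})\sim\frac12\|\Sigma-\mathrm{Id}\|_2^2$. In all cases,
$$\operatorname{tr}\psi(\Sigma-\mathrm{Id})\le\|\Sigma-\mathrm{Id}\|_2^2(1+\operatorname{tr}W^{-1}).$$
Each $(W^{-1})_{nn}$ is distributed as $s/\chi^2_{s-N+1}$, so the right side has second moment polynomial in $s$. The exceptional event is therefore negligible, and (3) and (4) give the claim for $\mathcal J$.

Next, $\log I\lesssim\nu^2d=o(N)$. Hence whp all $\|X_i\|^2\le2N$, which gives the first two bounds. The third is Lemma 1.3 with $\xi_n=(X_{n,i}^2-1)H_n$, $\sigma\asymp\sqrt d$ and $t=2\log I$. ∎

In the next two lemmas, $\nu\gtrsim1$, $L$ is fixed, and constants may depend on $L$. The statements are uniform over fixed sets $A\subset\mathcal S$ with $|A|\le(1-1/(2L))s$. For such sets $\Sigma_A\succeq\mathrm{Id}/(2L)$, so $a=a_A\preceq2L\nu\bar H$. Writing $a_\Pi=\Pi a\Pi$, we have
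$$\|a\|\lesssim\nu,\qquad\operatorname{tr}a\lesssim\nu d,\qquad\operatorname{tr}a-\operatorname{tr}a_\Pi\lesssim\omega(\delta)\nu d.$$
By eigenvalue interlacing, and because $\operatorname{tr}(\nu\delta^2\Pi)\le\delta\nu d$,
$$\log\det(\mathrm{Id}+a),\quad\log\det(\mathrm{Id}+a_\Pi),\quad\log\det(\mathrm{Id}+\tilde a_A)\quad\text{differ by }o(\nu d).\tag{5}$$

**Lemma 3** *For $i\in\mathcal S\setminus A$, with probability $1-O(s^{-2})$, we have $V_A\preceq\tilde a_A$ and*
$$\langle z_A(X_i),(\mathrm{Id}+\tilde a_A)^{-1}z_A(X_i)\rangle\ge\operatorname{tr}a-o(\nu d).$$
*In particular, $\log e_A(X_i)\ge\iota(A)-o(\nu d)$.*

**Proof** Outside an event of probability $e^{-cs}$, we have $\|\Sigma\|\le1+\|W\|\lesssim\nu$ and $\|X_i\|^2\le2N$.

Call a nonnegative Gaussian quadratic form *tame* if its matrix has norm $O(\nu/s)$ and trace $O(\nu)$. By Lemma 1.1 with $t=5d/\delta$, a tame form is within $O(\nu\sqrt{t/s})=O(\nu\delta^4)$ of its mean. The failure probability is $O(s^{-2})$ even after a union bound over a net of the unit sphere in the range of $\Pi$. Let $u$ belong to that net.

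*Step 1.* Put $b=s^{-1}\Phi_{X_i}^*\Sigma_A^{-1}\Phi_{X_i}$ and $b_\Pi=\Pi b\Pi$. Given any $\mathbf X_A$, the form $\langle u,bu\rangle$ in $X_i$ has mean $\langle u,au\rangle$. It is tame because $\|\Phi_xu\|\le\|x\|$. Hence
$$\|b_\Pi-a_\Pi\|\lesssim\nu\delta^4.\tag{6}$$

*Step 2.* We have $\langle u,V_Au\rangle=\langle y,R_uy\rangle$, where
$$R_u=s^{-1}\Sigma_A^{-1}\Big(\bigoplus_n\Phi_nu\otimes\Phi_nu\Big)\Sigma_A^{-1},\qquad\|R_u\|\lesssim1/s,\qquad\operatorname{tr}R_u\lesssim\nu.$$
Its mean given $\mathbf X$ is
$$\operatorname{tr}(R_u\Sigma)=\langle u,au\rangle+\sum_{j\in\mathcal S\setminus A}\operatorname{tr}\{R_u(D_j-\bar D)\}.$$
Each $\operatorname{tr}(R_uD_j)$ is a nonnegative form in $X_j$ with trace $\operatorname{tr}(R_u\bar D)\lesssim\nu/s$, so their sum is tame. Thus $\operatorname{tr}(R_u\Sigma)=\langle u,au\rangle+O(\nu\delta^4)$. Given such an $\mathbf X$, the form $\langle y,R_uy\rangle$ in $\zeta$ is tame too. Therefore $\|V_A-a_\Pi\|\lesssim\nu\delta^4$, and $V_A\preceq\tilde a_A$ for large $N$.

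*Step 3.* The quadratic form in the lemma equals $\langle y,Ry\rangle$, where
$$R=s^{-1}\Sigma_A^{-1}\Phi_{X_i}G\,\Phi_{X_i}^*\Sigma_A^{-1},\qquad G=\Pi(\mathrm{Id}+\tilde a_A)^{-1}\Pi.$$
With $k=s-|A|$, write
$$\Sigma=(\Sigma_A-k\bar D)+D_i+\sum_{j\in\mathcal S\setminus(A\cup\{i\})}D_j.$$
All three terms are nonnegative. Given $R$, the variables $\operatorname{tr}(RD_j)$ in the last sum are $k-1\asymp s$ i.i.d. nonnegative Gaussian forms. By Lemma 1.1 with $t=2\log s$, their sum is at least $(1-o(1))k\operatorname{tr}(R\bar D)$. Hence
$$\operatorname{tr}(R\Sigma)\ge(1-o(1))\operatorname{tr}\{R(\Sigma_A+D_i)\}=(1-o(1))\operatorname{tr}\{G(b+b^2)\}.$$
Now $\Pi b^2\Pi\succeq b_\Pi^2$ and $\operatorname{tr}G\le d/(\nu\delta^3)$. By (6),
$$\operatorname{tr}\{G(b+b^2)\}\ge\operatorname{tr}\{G(a_\Pi+a_\Pi^2)\}-O(\delta\nu d)\ge\operatorname{tr}a_\Pi-O(\delta\nu d),$$
where the last step uses $x(1+x)/(1+x+\nu\delta^2)\ge x-\nu\delta^2$. Finally, $\|\Sigma\|\|R\|\lesssim\nu/\delta^2$, so Lemma 1.1 with $t=2\log s$ gives
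$$\langle y,Ry\rangle\ge(1-\delta)\operatorname{tr}(R\Sigma)-O(\nu\delta^{-3}\log s).$$
The last term is $o(\nu d)$. The bound on $e_A$ follows from (5). ∎

**Lemma 4** *Let $\phi(k)=-\frac12\mathrm E\log\det\Sigma_A$ for $|A|=k$, so that $\phi(0)=0$ and $\phi(s)=s\mathcal J$. For $k\le(1-1/(2L))s$:*

1. *$\bar\iota$ is nondecreasing, $\bar\iota(0)=\mathcal J_0$, and $\operatorname{Var}\iota(A)\lesssim\nu^2d^2/s$.*
2. *$\phi(k+1)-\phi(k)=\bar\iota(k)+o(\nu d)$.*
3. *Under Assumption 2.4, $0\le\phi(s)-\phi(k)\le\frac12Nd\,\omega(1-k/s)$.*

*Consequently $(1-o(1))\mathcal J_0\le\mathcal J\lesssim\nu d$ under Assumption 2.*

**Proof** Adding a predictor to $A$ adds an independent centered term to $\Sigma_A$. Inversion is operator convex, and $\operatorname{tr}\psi$ is convex and increasing on nonnegative operators. Jensen's inequality shows that $\bar\iota$ is nondecreasing. Likewise $\phi$ is nondecreasing on $\{0,\dots,s\}$.

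Resampling column $j$ changes $a$ by $O(s^{-1}(\operatorname{tr}D_j+\operatorname{tr}D_j'))$ in trace norm. The function $\operatorname{tr}\psi$ is 1-Lipschitz in that norm, and $\mathrm E(\operatorname{tr}D_j)^2\lesssim\nu^2d^2$. The Efron–Stein inequality completes part 1.

For part 2, put $F=\Sigma_A-\bar D$, so that $(1-2L/s)\Sigma_A\preceq F\preceq\Sigma_A$. Then
$$\log\det\Sigma_A-\log\det\Sigma_{A\cup\{i\}}=(\log\det\Sigma_A-\log\det F)-\log\det(\mathrm{Id}+s^{-1}\Phi_{X_i}^*F^{-1}\Phi_{X_i}).$$
The first term lies between $\operatorname{tr}(\Sigma_A^{-1}\bar D)=\operatorname{tr}a$ and $\operatorname{tr}(F^{-1}\bar D)=(1+O(1/s))\operatorname{tr}a$. The second is $\log\det(\mathrm{Id}+b)+O(s^{-1}\operatorname{tr}b)$. Given $\mathbf X_A$, the expectation of $\log\det(\mathrm{Id}+b)$ is at most $\log\det(\mathrm{Id}+a)$ by concavity. It is at least $\log\det(\mathrm{Id}+a)-o(\nu d)$ by (5), (6) and $\log\det(\mathrm{Id}+b)\ge\log\det(\mathrm{Id}+b_\Pi)\ge0$. This proves part 2.

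For part 3, let $v=1-k/s$, $\Psi_v=\mathrm{Id}-(1-v)s\bar D$ and $D_A=\sum_{i\in A}D_i$. Then $\Sigma_A=\Psi_v+D_A$ and $\Sigma\succeq\Psi_0+D_A$. Adding $D_A\succeq0$ can only decrease the derivative of the log-determinant in $v$. Therefore
$$\log\det\Sigma_A-\log\det\Sigma\le\log\det\Psi_v-\log\det\Psi_0=\sum_n\log\det(\mathrm{Id}+vsB_n^*B_n).$$
The upper bound on $\mathcal J$ is the case $k=0$. The lower bound follows by summing part 2 and taking $L$ large. ∎

Lemmas 2 and 4 prove the last sentence of Theorem 1.

### Proof of Theorem 1.1

If $\nu\to0$, the claim follows from Lemma 2 and Theorem 2, which is proved independently below. Let $\nu\gtrsim1$, and use the certification rule.

**Step 1: the average threshold.** By Lemma 4,
$$\bar\tau:=\frac1L\sum_{l=0}^{L-1}\tau_l\ge\frac{\phi(k_{L-2})}s-(\eta+o(1))\nu d\ge\mathcal J-\{\eta+\omega(3/L)+o(1)\}\nu d.$$
We have $\mathcal J\asymp\nu d$ and $\liminf\mathcal J/\log I>1$. So we can fix $L$ and $\eta$ such that $\bar\tau-\log I\gtrsim\nu d\gg\log s$.

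**Step 2: the true set is certified.** Whp the labels satisfy $k_{l-1}\le|A(i,l)|\le(1-1/(2L))s$ for all $i\in\mathcal S$ and all $l$. Condition on such labels. There are at most $L^2$ distinct sets $A(i,l)$, so by Lemma 4.1, whp each has $\iota(A(i,l))\ge\tau_l+\eta\nu d/2$. Now apply Lemma 3 to the $sL$ pairs $(i,l)$.

**Step 3: no other set is certified.** Fix $\mathcal S'$ with $k\ge1$ members outside $\mathcal S$. For each residue $q$ modulo $L$, give predictor $i$ the position $l_q(i)=g(i)-q\bmod L$, and put
$$Z_q=\prod_{i\in\mathcal S'\setminus\mathcal S}e_{A(i,l_q(i))}(X_i).$$
The set $A(i,l_q(i))$ consists of the members of $\mathcal S'$ in earlier positions. Condition on $y$, $\mathbf X_{\mathcal S}$ and the labels, and integrate the null columns from the last position to the first. By (2), $\mathrm EZ_q\le1$.

As $q$ varies, each predictor occupies each position once. So if $\mathcal S'$ is certified, the average of $\log Z_q$ over $q$ is at least $k\bar\tau$. By Markov's inequality this has probability at most $Le^{-k\bar\tau}$. There are at most $(sI)^k$ such sets, and $L\sum_{k\ge1}(sIe^{-\bar\tau})^k\to0$. ∎

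### Proof of Theorem 1.2

Let $p_{\mathcal S}$ be the density of $y$, given $\mathbf X$ and $\mathcal S$, with respect to white noise. Then
$$\log p_{\mathcal S}(y)=\tfrac12\langle\zeta,(\Sigma-\mathrm{Id})\zeta\rangle-\tfrac12\log\det\Sigma,$$
which has mean $s\mathcal J$.

**Step 1: a counting bound.** We use the usual change of measure, as in Scarlett and Cevher (2017). The events $\{\hat{\mathcal S}=A\}$ are disjoint as $A$ varies, so
$$P(\hat{\mathcal S}=\mathcal S,\ p_{\mathcal S}(y)\le e^t)\le e^t\binom Is^{-1}\le e^t(s/I)^s.$$
Hence $p_N\to0$ if, for some $\epsilon>0$, whp
$$\log p_{\mathcal S}(y)\le(1-\epsilon)s\log(I/s).\tag{7}$$
If $\mathcal J=o(\log I)$, this follows from $\mathrm E(\log p_{\mathcal S}(y))_+\le s\mathcal J+1$ and Assumption 2.1. We may therefore assume $\mathcal J\asymp\log I$.

**Step 2: the case $\nu\gtrsim1$.** Deleting subject $n$ changes $\log\det\Sigma$ by the log-determinant of the covariance of $y_n$ given $\mathbf X$ and the other subjects. That covariance lies between $\mathrm{Id}-\Phi_n\Phi_n^*$ and $\mathrm{Id}+W_{nn}\Phi_n\Phi_n^*$, so the change is $O((1+W_{nn})d)$. The Efron–Stein inequality gives $\operatorname{Var}\log\det\Sigma\lesssim Nd^2$.

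By (4), the quadratic term has variance $O(N^2d/s+Nd^2/s)$. Since $s\mathcal J\asymp Nd$, we obtain $\log p_{\mathcal S}(y)=(1+o_P(1))s\mathcal J$. Also $\log I\asymp\nu d\gg\log s$, so $\Lambda\sim\log(I/s)$, and (7) holds.

**Step 3: single swaps when $\nu\to0$.** Now $\Delta^2\asymp\log I$. Maximum likelihood is the optimal selector, so it suffices to find, whp, a set more likely than $\mathcal S$.

Condition on $\mathbf X$ in the event of Lemma 2. Let $\mathcal S'$ replace $i\in\mathcal S$ by $k\notin\mathcal S$. Put $F=D_k-D_i$ and $\Sigma'=\Sigma+F$. Then
$$\log\frac{p_{\mathcal S'}(y)}{p_{\mathcal S}(y)}=\tfrac12\{\langle\zeta,G\zeta\rangle-\operatorname{tr}G\}-\tfrac12\operatorname{tr}\psi(-G),$$
where $G=\mathrm{Id}-\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}=\Sigma^{-1/2}F\Sigma'^{-1}\Sigma^{1/2}$. Uniformly in $(i,k)$, we have $\|F\|+\|G\|=o(1)$ and $\|G-F\|_2=o(\Delta)$. Since $\operatorname{tr}(D_iD_k)\ge0$, we also have $\|F\|_2^2\le(4+o(1))\Delta^2$.

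Apply Lemma 1.1 to $G-F$ with $t=3\log I$. Whp, for all pairs,
$$\log\frac{p_{\mathcal S'}(y)}{p_{\mathcal S}(y)}\ge U_k-U_i-(1+o(1))\Delta^2,\qquad U_j=\tfrac12\{\langle\zeta,D_j\zeta\rangle-\operatorname{tr}D_j\}.\tag{8}$$

**Step 4: the extremes.** Now condition on $\zeta$ instead. It is independent of $\mathbf X$, so all the $U_j$, significant or not, are conditionally i.i.d. We have $U_j=\frac12X_j^\top QX_j$, where
$$Q_{nn'}=s^{-1}\big(\langle w_n,w_{n'}\rangle-1\{n=n'\}\operatorname{tr}H_n\big)$$
and the $w_n=\Phi_n^*\zeta_n$ are independent $\mathcal N(0,H_n)$. Three facts hold whp.

- $\|Q\|\lesssim(N+d)/s=o(1)$. For a unit vector $x$, the element $\sum_nx_nw_n$ has covariance of norm at most one and trace $O(d)$. Apply Lemma 1.1 on a net of the sphere of $\mathbb R^N$.
- $\operatorname{tr}Q=o(1)$ and $\sum_nQ_{nn}^2=o(1)$, because $\mathrm E(\operatorname{tr}Q)^2=\mathrm E\sum_nQ_{nn}^2\lesssim Nd/s^2$.
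- $\|Q\|_2^2\sim2\Delta^2$, because $\sum_{n\ne n'}\langle w_n,w_{n'}\rangle^2$ has mean $N^2\|\bar H\|_2^2-O(Nd)$ and variance $O(N^3d^2)$.

Consequently, for each fixed real $\lambda$,
$$\log\mathrm E(e^{\lambda U_j}\mid\zeta)=-\tfrac12\log\det(\mathrm{Id}-\lambda Q)=(\lambda^2/2+o(1))\Delta^2.$$
The Gärtner–Ellis theorem gives $P(\pm U_j>x\Delta^2\mid\zeta)=\exp\{-(x^2/2+o(1))\Delta^2\}$ for each $x>0$. By conditional independence,
$$\max_{k\notin\mathcal S}U_k-\min_{i\in\mathcal S}U_i\ge\Delta\big(\sqrt{2\log I}+\sqrt{2\log s}\big)-o_P(\Delta^2)=\Delta\sqrt{2\Lambda}-o_P(\Delta^2).$$
Since $\limsup\Delta^2/(2\Lambda)<1$, the right side of (8) is whp positive for some pair. ∎

### Proof of Theorem 2

**Step 1: the case $\nu\to0$.** Here $\log I\lesssim\Delta^2=o(s)$, so Lemma 2 applies. Put $D_i^M=s^{-1}\Phi_{X_i}M\Phi_{X_i}^*$, so that $0\preceq D_i^M\preceq D_i$. Then
$$T_i=\tfrac12\{\langle y,D_i^My\rangle-\operatorname{tr}D_i^M\},\qquad\mathrm E(T_i\mid\mathbf X)=\tfrac12\sum_{j\in\mathcal S}\operatorname{tr}\{D_i^M(D_j-\bar D)\}.$$
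Given $X_i$ with $\|X_i\|^2\le2N$, each $\operatorname{tr}(D_i^MD_j)$ with $j\ne i$ is a nonnegative form in $X_j$ with trace $O(\nu d/s)$. By Lemma 1.1, whp these terms contribute $O(\nu d\sqrt{(\log I)/s})=o(\Delta^2)$ for every $i$. If $i\in\mathcal S$, the term $j=i$ contributes
$$\tfrac12\|M^{1/2}b_i\|_2^2+o(1)=\tfrac12\nu^2\|M^{1/2}\bar H\|_2^2+o(\Delta^2)\sim\Delta^2.$$
Given $\mathbf X$, Lemma 1.1 bounds the deviation of $T_i$ from its mean by $(1+o(1))\Delta\sqrt{2t}+o(t)$. So for any $\epsilon>0$, whp
$$\min_{i\in\mathcal S}T_i-\max_{k\notin\mathcal S}T_k\ge(1-o(1))\Delta^2-(1+\epsilon)\Delta\sqrt{2\Lambda}.$$
This is positive for small $\epsilon$.

**Step 2: the case $\nu\gtrsim1$.** Since $\log I\le\mathcal J_0\le\nu d=o(N)$, Lemma 1.1 shows that whp the centering terms of all the $T_i$ agree up to $o(\nu d)$.

Take $A=\emptyset$, so that $a=\nu\bar H$, and put $z_i=z_\emptyset(X_i)$. On the range of $\Pi$,
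$$(\mathrm{Id}+\tilde a_\emptyset)^{-1}\preceq M\preceq(1+\delta)(\mathrm{Id}+\tilde a_\emptyset)^{-1}.$$
By Lemma 3, whp $V_\emptyset\preceq\tilde a_\emptyset$ and $\langle z_i,Mz_i\rangle\ge\nu d-o(\nu d)$ for all $i\in\mathcal S$. By (2), whp $e_\emptyset(X_k)\le sI$ for all $k\notin\mathcal S$. With (5), this gives
$$\langle z_k,Mz_k\rangle\le\log\det(\mathrm{Id}+\nu\bar H)+2\log I+o(\nu d).$$
The two bounds differ by $2(\mathcal J_0-\log I)-o(\nu d)\gtrsim\nu d$. ∎

### Proof of Theorem 3

We remove a rare event before taking second moments, as Bandeira et al. (2022) do for scalar regression. For $A\subset\mathcal S$, let $\mathcal L_A=p(y\mid\mathbf X_A)/p(y)$, where both densities are computed under the model with support $\mathcal S$.

**Step 1: small sets carry little evidence.** Let $1\le|A|=k\le r$ and $t=3k\log s=o(s)$. Put $Z=(\beta_j)_{j\in\mathcal S\setminus A}$, and write $\beta_j=\Omega^{1/2}g_j$ with $g_j$ white noise. Given $\mathbf X_A$ and $Z$, the vector $y$ is centered Gaussian with covariance $\Psi+D_A$, where
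$$D_A=s^{-1}\mathbf X_A\mathbf X_A^\top\otimes\Phi_1\Phi_1^*$$
and $\Psi$ is block diagonal with $N$ copies of
$$\mathrm{Id}-\Phi_1\Phi_1^*+s^{-1}\sum_{j\in\mathcal S\setminus A}\Phi_1g_j\otimes\Phi_1g_j.$$
Let $q(y\mid Z)$ be the $\mathcal N(0,\Psi)$ density. Since $Z$ and $\mathbf X_A$ are independent,
$$\mathrm E\Big[\mathcal L_A\,\frac{q(y\mid Z)}{p(y\mid\mathbf X_A,Z)}\Big]=1.$$
So with probability at least $1-e^{-t}$,
$$\log\mathcal L_A\le t+\tfrac12\operatorname{tr}\psi(F)+\tfrac12\{\langle\zeta',F\zeta'\rangle-\operatorname{tr}F\},\qquad F=\Psi^{-1/2}D_A\Psi^{-1/2},$$
where $\zeta'$ is standard Gaussian given $\mathbf X_A$ and $Z$.

By Lemma 1.4 and 1.2, with probability $1-O(e^{-t})$ we have $\|\Psi-\mathrm{Id}\|=o(1)$ and $\|\mathbf X_A\|^2\le(1+o(1))N$. The eigenvalues of $F$ are then dominated by the numbers $(1+o(1))\nu h_j$, each repeated $k$ times. Lemma 1.1 gives
$$\log\mathcal L_A\le k\mathcal J_0+o(k\nu d)+O(\nu\sqrt{kdt}+\nu t)=(1+o(1))k\mathcal J_0.$$
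There are at most $s^k$ such sets. Hence, for some $\epsilon>0$, the event
$$\mathcal G=\{\mathcal L_A\le I^{(1-\epsilon)|A|}\text{ for all }A\subset\mathcal S\text{ with }1\le|A|\le r\}$$
has $P(\mathcal G)\to1$.

**Step 2: projection.** Let $\tilde{\mathcal L}$ be the average of $\mathcal L_{\mathcal S}1_{\mathcal G}$ over $\mathcal S$, so that $\mathrm E_P[f1_{\mathcal G}]=\mathrm E_{P_0}[f\tilde{\mathcal L}]$. Under $P_0$, given $Y$, take its orthogonal Hoeffding decomposition $\sum_A\tilde{\mathcal L}^A$ in the independent columns of $\mathbf X$.

Only supports containing $A$ contribute to $\tilde{\mathcal L}^A$, and they form a fraction at most $(s/I)^k$ of all supports, where $k=|A|$. For each of them, when $1\le k\le r$,
$$0\le\mathrm E_{P_0}(\mathcal L_{\mathcal S}1_{\mathcal G}\mid Y,\mathbf X_A)\le\mathcal L_A1\{\mathcal L_A\le I^{(1-\epsilon)k}\}.$$
The right side has second moment at most $I^{(1-\epsilon)k}$. Since $\log I\gtrsim\nu d\gg\log s$,
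$$\sum_{1\le|A|\le r}\mathrm E_{P_0}(\tilde{\mathcal L}^A)^2\le\sum_{k\ge1}I^k(s/I)^{2k}I^{(1-\epsilon)k}=\sum_{k\ge1}(s^2I^{-\epsilon})^k\to0.$$
Also $\tilde{\mathcal L}^\emptyset=P(\mathcal G\mid Y)\to1$ in $L^2$.

Let $f$ have order $r$, centered so that $\mathrm E_{P_0}f=0$. It is orthogonal to the components with $|A|>r$, so $|\mathrm E_P[f1_{\mathcal G}]|=o(\mathrm{sd}_{P_0}f)$. By Cauchy–Schwarz,
$$|\mathrm E_P[f1_{\mathcal G}]-P(\mathcal G)\mathrm E_Pf|\le P(\mathcal G^c)^{1/2}\,\mathrm{sd}_Pf.$$
This proves part 1.

**Step 3: part 2.** Take $f=\#\{i:e_\emptyset(X_i)\ge sI\}$. By (2), the columns that are independent of $Y$ contribute a count with second moment at most $2/s$. Under $P_0$ this is all of $f$. Under $P$, the significant columns add at most $s$, and whp exactly $s$ by Lemma 3. So the means differ by $(1+o(1))s$, and both standard deviations are $o(s)$. ∎

### Proofs for Section 5

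**Corollaries 1 and 2.** The orders follow by solving $d\min(\nu,\nu^2)\asymp\log I$. If $\log I\ll d$, the critical $\nu$ tends to zero, and Lemma 2 gives the constant. Larger $\nu$ are covered by Theorem 2, which does not need Assumption 2.4.

For Example 1, equation (1) reads
$$\mathcal J=\frac\nu2\sum_j\log(1+s\mu_j)-\frac1{2s}\sum_j\mathrm E\log\det(\mathrm{Id}+\mu_j\mathbf X_{\mathcal S}^\top\mathbf X_{\mathcal S}).$$
By Jensen's inequality, the subtracted term lies between $0$ and $\frac12\sum_j\log(1+N\mu_j)=O(\nu^{1/(2\alpha)}d)$. The same bounds hold for $\nu d/2-\mathcal J_0$. If $\log I\gg d$, the critical $\nu$ tends to infinity and these terms are negligible. Finally, $\sum_j\log(1+s\mu_j)\sim2\alpha d$, by Riemann sums and the identity
$$\int_0^\infty\log(1+x^{-2\alpha})\,dx=2\alpha\int_0^\infty\frac{dx}{1+x^{2\alpha}}.\qquad∎$$

**Proposition 1.** For $i\in\mathcal S$, the squared entry statistic has mean $O(N^2+Ns)=o(Ns\log I)$. Choose a unit vector $u$ with $\Omega K^{1/2}u\ne0$. Whp $\sum_n\langle Y_n,K^{1/2}u\rangle^2\gtrsim Ns$. Given $Y$, the squared null statistics then dominate independent $\chi_1^2$ variables times a constant multiple of $Ns$. Since $I\ge s^{1+c_0}$, whp more than $s$ of them exceed $cNs\log I$ for a small $c>0$. So each significant predictor is selected with probability $o(1)$. ∎

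**Proposition 2.** Given the functionals, $J$ times the $F$ statistic is distributed as
$$\frac{\|u+g\|^2}{\chi^2_{N-J}/(N-J)}.$$
Here $g$ is standard normal in $\mathbb R^J$, and $\|u\|^2$ is distributed as $\rho_i^2(1-\rho_i^2)^{-1}\chi_N^2$. Put $t=3\log I$. The hypothesis makes $N/t$ large. By Lemma 1.1 the denominator is $1+O(\sqrt{t/N})$, and $J\sqrt{t/N}\le\sqrt{Jt}$. So the critical value is at most $J+O(\sqrt{Jt}+t)$.

For $i\in\mathcal S$, with probability $1-O(e^{-t})$ we have $\|u\|^2\ge N\rho_i^2/2$ and
$$\|u+g\|^2\ge J+\|u\|^2/2-O(\sqrt{Jt}+t).$$
The statistic is then at least $J+N\rho_i^2/8-O(\sqrt{Jt}+t)$, which exceeds the critical value when $c$ is large. A union bound over the predictors completes the proof. ∎
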